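\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\WB}{\mathcal{W}}
\newcommand{\LH}{\mathcal{H}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Numerical Balance Constraints on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of monadic second-order logic is known to remain decidable when the models must be AVL or red-black trees. We study two other standard kinds of balance, both defined by counting descendants.

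First, consider the binary trees in which, at every inner node, the heavier subtree has at most $\Delta$ times as many leaves as the lighter one, plus $s$. For algebraic $\Delta\geq1$ and real $s\geq0$, we prove that satisfiability on these trees is undecidable exactly when $\Delta>1$ and $\Delta+s\geq2$. In particular, the theory of weight-balanced $\mathrm{BB}[\alpha]$ trees is undecidable for every algebraic $\alpha\in(0,1/3]$. For these $\alpha$, so is the first-order theory of the unlabeled trees with the child and ancestor relations.

Second, consider the trees whose height is at most $\log_\gamma w+b$, where $w$ is the number of leaves, $1<\gamma<2$ and $b\in\NN$. We prove that satisfiability is decidable exactly when $\gamma$ is computable and no power of $\gamma$ is a Perron number. Thus the height bound $2\log_2w$ gives an undecidable theory, and the bound $\log_{3/2}w$ a decidable one.

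Both classifications hold equally for monadic second-order logic, for tree automata, and for the $\mu$-calculus with global numerical constraints.
\end{abstract}

\noindent\textbf{Keywords:} counting constraints, satisfiability, balanced trees, tree automata, Perron numbers.

\section{Introduction}

Balanced search trees are a standard implementation of sets and maps. A correctness argument for such an implementation combines two kinds of statement. Some are regular: they describe labels and the way nodes are connected, and can be written in monadic second-order logic (MSO) or in the $\mu$-calculus. The other is the balance invariant, which is numerical and not regular. The basic reasoning problem is therefore relative. Given a formula, does some \emph{balanced} tree satisfy it?

Three kinds of invariant are in common use. AVL and red-black trees compare the lengths of branches below each node. Weight-balanced trees \cite{NR73} compare the numbers of leaves $w_1$ and $w_2$ of sibling subtrees, for instance by requiring
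\[
 w_1\leq 3w_2\quad\text{and}\quad w_2\leq 3w_1 .
\]
Scapegoat trees \cite{GR93} and general balanced trees \cite{And99} impose a single global condition, which bounds the height $h$ in terms of the number of leaves $w$, for instance
\[
 h\leq 2\log_2 w .
\]
The reasoning problem is known to be decidable for the first kind. In this paper we determine when it is decidable for the other two: for every algebraic ratio in place of $3$, and for every base of the logarithm. Both displayed invariants turn out to be undecidable.

\subsection*{Motivations and Related Work}

B\'arcenas and Lavalle \cite{BL14} introduced $\mu$TLIN, a two-way $\mu$-calculus on finite trees that can compare the number of nodes in a definable region with a constant. They closed their paper by proposing to apply reasoning with such in-depth counting to the verification of balanced trees. This proposal is our starting point. We ask which balance invariants can be added to their logic without losing decidability.

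For invariants based on branch lengths, the answer is positive. Habermehl, Iosif and Vojnar \cite{HIV10} defined a class of tree automata that recognizes AVL and red-black trees, is closed under Boolean operations, and has decidable emptiness. Creus and Godoy \cite{CG14} proved emptiness decidable for automata that compare the heights of siblings. These are the closest results to ours. In both models, the number attached to a node is obtained from the number at one of its children, so neither model adds up the sizes of two subtrees. Manna, Sipma and Zhang \cite{MSZ07} gave a decidable first-order theory for red-black trees. Its variables range over whole trees rather than nodes.

Unrestricted comparison of cardinalities makes MSO undecidable \cite{KR03,SSM03}. Equations over sets of natural numbers with union, intersection and addition are also undecidable \cite{JO10}. These results rely on exact tests that the input places where it needs them. Our input formula has no arithmetic of its own. The only numerical condition is one fixed inequality, imposed at every node or on the whole tree. To our knowledge, decidability had not been settled for either kind of invariant.

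Our proofs use several existing ideas. We encode counter machines by piecewise affine iterations, following Conway \cite{Con72}, and then by recurrences built from maximum and addition. Such recurrences are the monotone straight-line programs of Balaji et al.\ \cite{BKN19} and are closely related to Bellman operators \cite{VW25}. Balaji et al., and more recently Moosbrugger \cite{Moo26}, simulate counter machines with them and read the outcome by comparing two variables. We need to read it from the sign of one variable, and we include a short proof of this auxiliary fact. Our treatment of irrational parameters adapts Lind's realization of Perron numbers by nonnegative matrices \cite{Lin84}. The decision procedure for logarithmic height uses the policy improvement argument for multiplicative decision processes \cite{HM72,Rot84}.

\subsection*{Contributions and Outline}

Section~\ref{sec:logic} defines the classes of trees. It also recalls that satisfiability on a class is the same problem for $\mu$TLIN, MSO and regular tree grammars.

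Section~\ref{sec:maxsum} encodes counter machines by max-sum recurrences. Section~\ref{sec:weights} contains the main construction. It builds a grammar in which the heaviest tree of each level has a prescribed exponential weight, perturbed by the value of a given recurrence.

Section~\ref{sec:wb} classifies weight balance with an algebraic ratio and an additive slack (Theorem~\ref{thm:wb}). Any additive slack alone is decidable. Any algebraic ratio above $1$ is undecidable as soon as the class contains a tree that is not perfect. This covers the classical $\mathrm{BB}[\alpha]$ trees with algebraic $\alpha\leq1/3$, and the variant of Adams' trees used in Haskell. For the former, undecidability persists for first-order logic on unlabeled trees (Theorem~\ref{thm:fo}).

Section~\ref{sec:log} classifies logarithmic height for every real base between $1$ and $2$ (Theorem~\ref{thm:log}). For computable bases, the boundary is a number-theoretic property of the base. The height invariant of scapegoat trees is decidable for every rational parameter. That of general balanced trees is undecidable for every rational parameter.

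Section~\ref{sec:conclusions} lists the questions that remain open.

\section{Tree Logics on Balanced Trees}\label{sec:logic}

\subsection{Syntax and semantics}

\begin{defi}[Trees]
A \emph{tree} is either a leaf $\bullet$ or an ordered pair $(T_1,T_2)$ of trees. Its \emph{weight} $w(T)$ is the number of its leaves. Its \emph{height} $h(T)$ is the number of edges on a longest branch. A tree is \emph{perfect} if all its leaves have the same depth. A \emph{labeling} assigns a set of propositions to each node.
\end{defi}

Leaves stand for the empty subtrees of a search tree, so a search tree with $n$ keys has weight $n+1$. There is a tree of height $h$ and weight $w$ whenever $h+1\leq w\leq 2^h$. To obtain it, start from a tree of height $h$ with $h+1$ leaves, and repeatedly split a leaf of depth less than $h$.

We read the logic $\mu$TLIN of \cite{BL14} directly on binary trees. Its formulas are
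\[
 \phi ::= p\mid x\mid\neg\phi\mid\phi\vee\phi\mid\langle i\rangle\phi\mid\mu x.\phi\mid\phi>k ,
\]
where fixed-point variables occur positively. The modalities $1$ and $2$ lead to the left and right child, and $\bar1$ and $\bar2$ are their converses. The formula $\phi>k$ is true at all nodes if more than $k$ nodes satisfy $\phi$, and at no node otherwise. Its negation is written $\phi\leq k$. A labeled tree satisfies a formula if one of its nodes does.

\begin{defi}[Weight balance]
Let $\Delta\geq1$. If the children of a node have subtrees of weights $w_1$ and $w_2$, the \emph{excess} of the node is
\[
 \max(w_1,w_2)-\Delta\min(w_1,w_2).
\]
For $s\geq0$, the class $\WB(\Delta,s)$ consists of the trees in which every inner node has excess at most $s$.
\end{defi}

The class $\mathrm{BB}[\alpha]$ of \cite{NR73} requires each child to carry at least a fraction $\alpha$ of its parent's weight. It equals $\WB((1-\alpha)/\alpha,0)$. The classical choice $\alpha=1-\sqrt2/2$ \cite{NR73,BM80} gives $\Delta=1+\sqrt2$, so irrational ratios have to be considered.

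\begin{defi}[Logarithmic height]
For $1<\gamma<2$ and $b\in\NN$, the class $\LH(\gamma,b)$ consists of the trees with $h(T)\leq\log_\gamma w(T)+b$, that is, with $w(T)\geq\gamma^{h(T)-b}$.
\end{defi}

\subsection{Grammar characterization}

A \emph{grammar} $G$ has finitely many nonterminals, a start symbol $S$, and finitely many rules $X\to\tau$. Here $\tau$ is a tree in which some leaves are replaced by nonterminals. We write $L(G)$ for the set of trees derived from $S$. Every grammar can be put effectively in \emph{normal form}, with rules $X\to\bullet$ and $X\to(Y,Z)$ only. It is then a nondeterministic tree automaton.

\begin{defi}[Reasoning problem]
For a fixed class $\Cl$ of trees, $\Sat(\Cl)$ is the problem of deciding, given a grammar $G$, whether $L(G)\cap\Cl\neq\emptyset$.
\end{defi}

The following standard observation lets us work with grammars throughout.

\begin{prop}[Characterization]\label{prop:char}
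For each of the following logics, satisfiability by a labeled tree of $\Cl$ is computably equivalent to $\Sat(\Cl)$:
\begin{itemize}
\item MSO;
\item $\mu$TLIN;
\item the formulas $(\neg\theta)\leq0$, where $\theta$ has modal depth one and contains neither fixed points nor counting.
\end{itemize}
\end{prop}
\begin{proof}
The third logic is part of the second, whose semantics can be written in MSO. An MSO sentence can be translated into a tree automaton \cite{TW68,Don70}, and erasing the labels gives a grammar.

Conversely, take a grammar in normal form and use its nonterminals as propositions. Let $\theta$ be
\[
 \big((\neg\langle\bar1\rangle\top\wedge\neg\langle\bar2\rangle\top)\Rightarrow S\big)\wedge
 \bigwedge_X\Big(X\Rightarrow\bigvee_{X\to\bullet}\neg\langle1\rangle\top\ \vee\bigvee_{X\to(Y,Z)}\big(\langle1\rangle Y\wedge\langle2\rangle Z\big)\Big).
\]
A tree has a labeling that makes $\theta$ true at every node if and only if it belongs to $L(G)$.
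\end{proof}

\begin{exa}\label{exa:sync}
Consider the rules $X_0\to\bullet$, $X_1\to(X_0,X_0)$ and $X_0\to(X_1,X_1)$. They say that all leaves have depths of the same parity. Within $\WB(3,0)$ they generate only perfect trees. Indeed, by induction two siblings are perfect trees whose heights have the same parity. If the heights differed, the weights would differ by a factor of at least $4$. Thus balance turns a counter modulo a constant into an exact agreement of levels.
\end{exa}

\section{Max-Sum Recurrences}\label{sec:maxsum}

The largest weight that a grammar can produce in a given number of rounds is a maximum of sums. This section shows that recurrences of this form can run a counter machine.

\begin{defi}[Max-sum system]
A \emph{max-sum system} of arity $r$ has a finite set $V$ of variables. Each $x\in V$ has an initial value $x(0)\in\ZZ$ and a nonempty set of tuples $R_x\subseteq V^r$. The values of the variables are given by
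\[
 x(t+1)=\max_{(y_1,\dots,y_r)\in R_x}\big(y_1(t)+\dots+y_r(t)\big).
\]
We assume that $V$ contains a variable $\zero$ with initial value $0$, whose only tuple is $(\zero,\dots,\zero)$.
\end{defi}

A \emph{machine} is a deterministic two-counter machine started with both counters at zero. An instruction either increments a counter, or tests a counter and decrements it if it is positive. It is undecidable whether a machine halts \cite{Min67}. The next lemma is a version of Conway's encoding \cite{Con72}.

\begin{lemma}\label{lem:orbit}
From a machine one can compute a modulus $q$, a set $H$ of residues modulo $q$, integers $a_0,\dots,a_{q-1}$, and a function $g:\NN\to\NN$ satisfying
\[
 g(t)>t\quad\text{and}\quad g(t+q)=g(t)+a_{t\bmod q},
\]
such that the machine halts if and only if the orbit $O=\{0,g(0),g(g(0)),\dots\}$ contains a number whose residue is in $H$.
\end{lemma}
\begin{proof}
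Assume that there are at least two states. Give each state $i$ its own prime $p_i>5$, and let $q=6\prod_ip_i$. The configuration with state $i$ and counter values $e_2,e_3$ is coded by every number $p_i2^{e_2}3^{e_3}5^{e}$.

The residue of a code modulo $q$ determines the state and tells which counters are zero. A step from state $i$ to state $j$ multiplies the code by a fraction $f=5^{e_0}\delta p_j/p_i$, where $\delta\in\{1,2,3,\frac12,\frac13\}$. We fix $e_0$ so that all these fractions exceed $1$.

If $t$ is divisible by exactly one state prime, and that state is not halting, put $g(t)=ft$ for the fraction $f$ selected by the residue of $t$. In this case $t>0$, and the denominator of $f$ divides both $t$ and $q$. For all other $t$, including $0$, put $g(t)=t+p_1$, where $1$ is the initial state. Then $g(0)$ codes the initial configuration, and the orbit follows the run until the run halts. Let $H$ consist of the residues divisible by exactly one state prime, which belongs to a halting state.
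\end{proof}

\begin{lemma}\label{lem:sign}
From a machine one can compute a max-sum system with a variable $z$ such that $z(t)\neq0$ for all $t$, and the machine halts if and only if $z(t)>0$ for some $t$.
\end{lemma}
\begin{proof}
Take $g$, $O$ and $H$ from Lemma~\ref{lem:orbit}. Let $t^+$ be the least element of $O$ that is at least $t$, and define
\[
 \xi(t)=2^{\,t-t^+},\qquad \nu(t)=2^{\,t+1-g(t)}.
\]
Both take values in $(0,1]$. If $t\in O$, then $\xi(t)=1$ and $\xi(t+1)=\nu(t)$. If $t\notin O$, then $\xi(t)\leq\frac12$ and $\xi(t+1)=2\xi(t)$. Put
\[
 P=2\xi-\xi^2\in(0,1],\qquad Q=-\xi^2\in[-1,0).
\]
The quantity $P(t)-1=-(1-\xi(t))^2$ is $0$ on $O$ and at most $-\frac14$ elsewhere. We claim that
\begin{align*}
 P(t+1)&=\max\big\{\,2P(t)+2Q(t),\ \ 2\nu(t)-\nu(t)^2+4(P(t)-1)\,\big\},\\
 Q(t+1)&=\max\big\{\,4Q(t),\ \ -\nu(t)^2+4(P(t)-1)\,\big\}.
\end{align*}
If $t\notin O$, the first entries equal $P(t+1)$ and $Q(t+1)$, while the second entries are at most $0$ and $-1$. If $t\in O$, the second entries equal $P(t+1)$ and $Q(t+1)$, while the first entries are $0$ and $-4$. This proves the claim.

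Let $\chi(t)=1$ if the residue of $t$ is in $H$, and $\chi(t)=-1$ otherwise. Define
\[
 z(0)=-1,\qquad z(t+1)=8(P(t)-1)+\chi(t).
\]
Then $z(t+1)\leq-1$ for $t\notin O$, and $z(t+1)=\chi(t)$ for $t\in O$. So $z$ has the required signs.

It remains to generate the sequences $2\nu$, $-\nu^2$, $-1$ and $\chi$. We have $\nu(t+q)=2^{q-a_i}\nu(t)$ when $t\equiv i\pmod q$. After splitting by residues, each of the four sequences is therefore a sum of rational sequences $f$ with $f(t+q)=\sigma f(t)$ for a rational $\sigma>0$. The shifts $f(t),\dots,f(t+q-1)$ satisfy a linear recurrence with nonnegative coefficients. We add them as variables.

Every update is now a maximum of linear forms with nonnegative rational coefficients. Let $D$ be a common denominator of the coefficients and the initial values. Multiplying all values at time $t$ by $D^{t+1}$ clears the denominators and preserves signs. Finally, write integer multiples as repeated sums, and pad all sums to a common length with $\zero$.
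\end{proof}

\section{Recurrences as Weights}\label{sec:weights}

Weights are positive, while the values of a max-sum system have both signs. We therefore represent a value as a small deviation from a large nominal weight. The nominal weights must follow a prescribed exponential very closely, and must split into nearly equal parts.

\subsection{Nominal weights}

\begin{defi}[Perron number]
A \emph{Perron number} is a real algebraic integer $\beta>1$ whose other conjugates all have modulus less than $\beta$.
\end{defi}

The integers $2,3,\dots$ and the numbers $(1+\sqrt5)/2$ and $1+\sqrt2$ are Perron numbers. As in Lind's construction \cite{Lin84}, the next proof uses the lattice points near a dominant eigenline.

\begin{lemma}[Splitting]\label{lem:split}
Let $\beta$ be a Perron number, let $\varepsilon>0$, and let $E$ be a finite set of positive elements of $\ZZ[\beta]$. There is a finite set $F\supseteq E$ of positive elements of $\ZZ[\beta]$ such that, for all sufficiently large $N$, every $c\in F$ has a decomposition
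\[
 \beta^Nc=c_1+\dots+c_k,
\]
where $k$ is a power of two, all $c_i$ lie in $F$, and $c_i\leq(1+\varepsilon)c_j$ for all $i,j$.
\end{lemma}
\begin{proof}
Identify $\ZZ[\beta]$ with $\ZZ^d\subseteq\RR^d$ through the basis $1,\beta,\dots,\beta^{d-1}$, and use the maximum norm. Let $\lambda:\RR^d\to\RR$ be the linear map that sends a lattice point to its value. Let $A$ be the matrix of multiplication by $\beta$. Its eigenvalues are the conjugates of $\beta$, and $\lambda A=\beta\lambda$. Since $\beta$ is a simple and strictly dominant eigenvalue, it has an eigenvector $e$ with $\lambda(e)=1$, and $\beta^{-N}A^Nx\to\lambda(x)e$ for every $x$.

Choose $L$ such that $|\lambda(x)|\leq L$ whenever $\|x\|\leq2$. Choose $M>L$ with $(M+L)/(M-L)\leq1+\varepsilon$. Put
\[
 F=E\cup\{x\in\ZZ^d:\ \|x-ue\|\leq2\text{ for some }u\in[M,2M]\}.
\]
This set is finite, and its elements have positive values.

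Let $c\in F$ and let $N$ be large. Choose a power of two $k$ such that $u=\beta^N\lambda(c)/k$ lies in $[M,2M]$. Then
\[
 \|A^Nc/k-ue\|\leq\frac{2M}{\lambda(c)}\,\|\beta^{-N}A^Nc-\lambda(c)e\|\leq1 .
\]
By rounding each coordinate up or down, we can write $A^Nc$ as a sum of $k$ lattice points, each within distance $1$ of $A^Nc/k$. These points are within distance $2$ of $ue$. They therefore belong to $F$ and have values in $[u-L,u+L]$.
\end{proof}

Note that the number of parts satisfies
\begin{equation}\label{eq:k}
 \beta^N\min F/\max F\ \leq\ k\ \leq\ \beta^N\max F/\min F .
\end{equation}

The nominal weights will be the integers $\Tr(c\beta^n)$, where $\Tr$ is the trace of $\QQ(\beta)$ over $\QQ$. Fix a rational $\eta$ with $1\leq\eta<\beta$ that bounds the moduli of the other conjugates of $\beta$. There is then an integer $B$ such that
\begin{equation}\label{eq:trace}
 |\Tr(c\beta^n)-c\beta^n|\leq B\eta^n\qquad\text{for all }c\in F\text{ and }n\in\NN .
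\end{equation}

\begin{exa}
For $\beta=2$ one can take $F=E$ and split $2^Nc$ into $2^N$ copies of $c$. The trace is the identity, and $B=0$. This case already suffices for all rational ratios $\Delta$ in Section~\ref{sec:wb}.
\end{exa}

\subsection{The grammar}

Fix $\beta$, a rational $\varepsilon\in(0,\frac12]$, a set $F$ as in Lemma~\ref{lem:split}, the constants $\eta$ and $B$, and an integer $p\geq1$. None of these is part of the input. The input is a max-sum system with variables $V$ and arity $r$. Let $J\geq1$ bound the absolute values of its initial values. We make three choices, in this order.

\begin{enumerate}
\item Choose $N$, and a decomposition of $\beta^Nc$ into $k_c$ parts for each $c\in F$, such that, with $K=\lfloor\eta^N\rfloor+1$,
\begin{equation}\label{eq:N}
 \beta^N\geq3,\qquad rK<\beta^N,\qquad rK+pN\leq k_c\quad\text{for all }c\in F.
\end{equation}
By \eqref{eq:k} and $\eta<\beta$, every sufficiently large $N$ will do.
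\item Choose a modulus $m\geq1$, and integers $\ell_c$ with $0\leq\ell_c\leq pN$ for $c\in F$.
\item Choose $n_0$ such that
\begin{equation}\label{eq:n0}
 (B+J)(rK)^n\leq\varepsilon c\beta^{Nn}\qquad\text{for all }c\in F\text{ and }n\geq n_0.
\end{equation}
\end{enumerate}
Each application will specify $m$ and the $\ell_c$, and will ask for $N$ or $n_0$ to be larger still. All conditions compare explicit expressions in algebraic numbers, so suitable values can be computed.

The factor $K>\eta^N$ serves to amplify the system above the error in \eqref{eq:trace}. For $x\in V$ and $n\geq n_0$, put
\[
 x[n]=K^n\,x(n-n_0).
\]
A \emph{scaled tuple} of $x$ is a tuple of $R_x$ repeated $K$ times. Thus $x[n+1]$ is the maximum of $\sum_iy_i[n]$ over the scaled tuples $(y_i)$ of $x$. We add one new variable $o$, with $o[n]=-1$ and the single scaled tuple $(o)$. It will compensate for extra leaves.

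\begin{defi}[Weight grammar]\label{def:grammar}
The nonterminals are the triples $(c,x,i)$ with $c\in F$, $x\in V\cup\{o\}$ and $i\in\ZZ/m\ZZ$. There are two kinds of rule.
\begin{itemize}
\item \emph{Base rules.} The nonterminal $(c,x,n_0\bmod m)$ rewrites to one fixed tree of weight $\Tr(c\beta^{Nn_0})+x[n_0]$. This number is positive by \eqref{eq:trace} and \eqref{eq:n0}. The shape of the tree is left to the application.
\item \emph{Step rules.} Let $\beta^Nc=c_1+\dots+c_k$ be the chosen decomposition. Take a scaled tuple of $x$, append $\ell_c$ copies of $o$, and pad with $\zero$ to obtain $(y_1,\dots,y_k)$. This is possible by \eqref{eq:N}. The nonterminal $(c,x,i+1)$ rewrites to the perfect tree with leaves
\[
 (c_1,y_1,i),\ \dots,\ (c_k,y_k,i),
\]
placed below a path of $\ell_c$ inner nodes, each of which has a leaf $\bullet$ as its other child.
\end{itemize}
\end{defi}

A derivation that consists of a base rule has \emph{level} $n_0$. A derivation that starts with a step rule has level $n+1$, where $n$ is the largest level of its immediate subderivations. A derivation is \emph{uniform} if, at each of its step rules, all immediate subderivations have the same level. The weight of a derivation is the weight of the tree it produces.

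\begin{lemma}[Weights]\label{lem:weights}
Let $n\geq n_0$. The nonterminal $(c,x,i)$ has a uniform derivation of level $n$ if and only if $n\equiv i\pmod m$. In that case:
\begin{itemize}
\item every such derivation has weight between $(1-\varepsilon)c\beta^{Nn}$ and $(1+\varepsilon)c\beta^{Nn}$;
\item the largest of these weights is $\Tr(c\beta^{Nn})+x[n]$;
\item if $x$ is $\zero$ or $o$, all these weights are equal.
\end{itemize}
\end{lemma}
\begin{proof}
The condition on $n$ is immediate from the rules. Call the weight minus $\Tr(c\beta^{Nn})$ the \emph{deviation} of the derivation. The trace is additive, so
\[
 \Tr(c\beta^{N(n+1)})=\sum_j\Tr(c_j\beta^{Nn}).
\]
Hence the deviation at a step rule is $\ell_c$ plus the sum of the deviations of the immediate subderivations.

By a simultaneous induction on $n$, the deviation is always $0$ for $\zero$ and $-1$ for $o$. The $\ell_c$ appended copies of $o$ therefore cancel the $\ell_c$ extra leaves. So the deviation at a step rule is the sum of the deviations at the positions of the scaled tuple. These subderivations are chosen independently, and induction shows that the largest deviation is $x[n]$.

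A scaled tuple has at most $rK$ entries, so every deviation has absolute value at most $J(rK)^n$. By \eqref{eq:trace} and $\eta^N<K$, the weight differs from $c\beta^{Nn}$ by at most $(B+J)(rK)^n$. The first item now follows from \eqref{eq:n0}.
\end{proof}

\section{Weight-Balanced Trees}\label{sec:wb}

\subsection{Undecidability}

We prove a statement that is insensitive to the details of the invariant. Let $\WB^-(\Delta,C)$ be the class of trees in which every inner node either has excess at most $-C$, or has children whose weights differ by at most one.

\begin{prop}\label{prop:wb}
Let $\Delta>1$ be algebraic and let $C\in\NN$. From a machine one can compute a grammar $G$ such that:
\begin{itemize}
\item if the machine halts, then $L(G)\cap\WB^-(\Delta,C)\neq\emptyset$;
\item if it does not halt, then $L(G)\cap\WB(\Delta,C)=\emptyset$.
\end{itemize}
Consequently $\Sat(\Cl)$ is undecidable whenever $\WB^-(\Delta,C)\subseteq\Cl\subseteq\WB(\Delta,C)$.
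\end{prop}
\begin{proof}
Every real number field is generated by a Pisot number, that is, an algebraic integer greater than $1$ whose other conjugates have modulus less than $1$ \cite[Theorem~5.2.2]{BDG92}. So there is a Perron number $\beta$ with $\Delta\in\QQ(\beta)$. Take an integer $a>0$ with $a\Delta\in\ZZ[\beta]$, and let $E=\{a,a\Delta\}$. Choose a rational $\varepsilon\in(0,\frac12]$ such that
\[
 \Delta':=\frac{(1+\varepsilon)^2}{1-\varepsilon}<\Delta .
\]

Apply Section~\ref{sec:weights} to the system of Lemma~\ref{lem:sign}, with $p=1$ and all $\ell_c=0$. Let $j\geq1$ be the largest of the numbers $\log_2k_c$. Choose $m$ such that
\begin{equation}\label{eq:m}
 \beta^{Nm}>3\,\frac{\max F}{\min F}\,(1+\Delta+C)^j .
\end{equation}
Take $n_0$ so large that, for all $n\geq n_0$,
\begin{equation}\label{eq:large}
 K^n>(1+\Delta)B\eta^{Nn}+C
 \quad\text{and}\quad
 (\Delta-\Delta')(1-\varepsilon)(\min F)\beta^{Nn}\geq C .
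\end{equation}
Build each base tree by repeated halving, so that the weights of siblings differ by at most one. Finally, add a start symbol with the rules
\[
 S\to\big((a\Delta,\zero,i),\ (a,z,i)\big)\qquad\text{for }i\in\ZZ/m\ZZ .
\]

\smallskip\noindent\emph{The root.}
Suppose that both subderivations at the root are uniform and have the same level $n$. By Lemma~\ref{lem:weights}, their weights are
\[
 w_1=\Tr(a\Delta\beta^{Nn}),\qquad w_2=\Tr(a\beta^{Nn})+d,
\]
where $d\leq z[n]$, and the value $d=z[n]$ can be attained. The same lemma gives $w_1\geq w_2$, because $(1-\varepsilon)\Delta\geq1+\varepsilon$. The excess of the root is therefore $w_1-\Delta w_2$. By \eqref{eq:trace} and \eqref{eq:large},
\begin{equation}\label{eq:root}
 |(w_1-\Delta w_2)+\Delta d|\leq(1+\Delta)B\eta^{Nn}<K^n-C .
\end{equation}

\smallskip\noindent\emph{The machine halts.}
Choose $n\geq n_0$ with $z(n-n_0)\geq1$. Take uniform subderivations of level $n$ with $d=z[n]\geq K^n$. By \eqref{eq:root}, the root has excess less than $-C$. The nodes inside base trees meet the condition of $\WB^-$ by construction.

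Every other inner node lies in the perfect tree of a step rule. Its two children cover equally many subderivations, all of one level $n'\geq n_0$. The coefficients of these subderivations differ by a factor of at most $1+\varepsilon$. By Lemma~\ref{lem:weights}, the weights of the two children differ by a factor of at most $\Delta'$, and each is at least $(1-\varepsilon)(\min F)\beta^{Nn'}$. By \eqref{eq:large}, the excess is at most $-C$. So the tree belongs to $\WB^-(\Delta,C)$.

\smallskip\noindent\emph{The machine does not halt.}
Suppose that a derivation from $S$ produces a tree of $\WB(\Delta,C)$. At each inner node, the heavier child weighs at most $\Delta+C$ times as much as the lighter one. Hence each child carries at least a fraction $1/(1+\Delta+C)$ of its parent's weight. It follows that the immediate subderivations at a step rule, or at the start rule, have weights within a factor $(1+\Delta+C)^j$ of each other.

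We show, from the bottom up, that these subderivations are uniform and have the same level. Take two of them. By induction they are uniform, say of levels $n$ and $n'$. Lemma~\ref{lem:weights} gives $n\equiv n'\pmod m$ and
\[
 \beta^{N|n-n'|}\leq\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\max F}{\min F}\,(1+\Delta+C)^j .
\]
Since $\varepsilon\leq\frac12$, inequality \eqref{eq:m} yields $|n-n'|<m$. Thus $n=n'$.

The analysis of the root therefore applies. All values of $z$ are negative, so $d\leq z[n]\leq-K^n$. By \eqref{eq:root}, the root has excess greater than $C$, a contradiction.
\end{proof}

Balance plays two roles in this proof. Below the root it synchronizes levels, as in Example~\ref{exa:sync}, and any bound on the ratio would do. The exact value of $\Delta$ is used only at the root.

\subsection{Decidability and classification}

When the slack is purely additive, the binary digits of the weight can drive a finite automaton. The argument is of a kind familiar from automatic sequences \cite{AS03}.

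\begin{prop}\label{prop:add}
$\Sat(\WB(1,s))$ is decidable for every $s\geq0$.
\end{prop}
\begin{proof}
We may assume that $s$ is an integer and that the grammar is in normal form. Let $\Gamma(n)$ be the set of nonterminals that derive a tree of $\WB(1,s)$ of weight $n$. For $n\geq2$, we have $X\in\Gamma(n)$ if and only if there are a rule $X\to(Y,Z)$ and weights $w_1,w_2$ with
\[
 w_1+w_2=n,\qquad|w_1-w_2|\leq s,\qquad Y\in\Gamma(w_1),\qquad Z\in\Gamma(w_2).
\]

Put $k=s+1$. For $n>k$, consider the window $U(n)=(\Gamma(n+i))_{|i|\leq k}$. Let $e\in\{0,1\}$ and $|i|\leq k$. In any admissible splitting of the weight $2n+e+i$, both parts are within $(1+k+s)/2=k$ of $n$. Hence $U(2n+e)=f_e(U(n))$ for two computable functions $f_0$ and $f_1$ that do not depend on $n$.

Every $n>k$ is obtained from a number in $[k+1,2k+1]$ by appending binary digits. So the set of all windows is the closure of $\{U(k+1),\dots,U(2k+1)\}$ under $f_0$ and $f_1$. This set is finite and computable. Every $\Gamma(n)$ with $n\geq1$ occurs in some window, so it remains to look for the start symbol in these windows.
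\end{proof}

\begin{thm}[Weight balance]\label{thm:wb}
Let $\Delta\geq1$ be algebraic and let $s\geq0$ be real. Then $\Sat(\WB(\Delta,s))$ is undecidable if and only if $\Delta>1$ and $\Delta+s\geq2$.
\end{thm}
\begin{proof}
Suppose that $\Delta>1$ and $\Delta+s\geq2$. A node whose children have weights differing by at most one has excess at most $\max(0,2-\Delta)\leq s$. So $\WB^-(\Delta,C)\subseteq\WB(\Delta,s)\subseteq\WB(\Delta,C)$ for $C=\lceil s\rceil$, and Proposition~\ref{prop:wb} applies.

The case $\Delta=1$ is Proposition~\ref{prop:add}. Finally, suppose that $\Delta+s<2$. A node whose children are perfect trees of different heights has excess at least $2-\Delta>s$. By induction, $\WB(\Delta,s)$ is the class of perfect trees. This class is $\WB(1,0)$, so Proposition~\ref{prop:add} applies again.
\end{proof}

The variant of Adams' trees \cite{Ada93} used in Haskell's container library has a slightly different invariant \cite{Str12}. The key counts $n_i=w_i-1$ of two siblings must satisfy $n_1+n_2\leq1$ or $\max(n_1,n_2)\leq3\min(n_1,n_2)$.

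\begin{cor}\label{cor:bb}
For algebraic $\alpha\in(0,\frac12]$, the problem $\Sat(\mathrm{BB}[\alpha])$ is undecidable if and only if $\alpha\leq\frac13$. Satisfiability on Adams' trees with the invariant above is undecidable.
\end{cor}
\begin{proof}
The first claim is Theorem~\ref{thm:wb} with $s=0$. The second class lies between $\WB^-(3,2)$ and $\WB(3,2)$.
\end{proof}

Membership of a given tree in these classes is decidable. So in the undecidable cases of the corollary, the size of a smallest model has no computable bound, and the valid formulas have no sound and complete effective proof system.

\subsection{First-order logic}

For the classical weight-balanced trees, neither labels nor set quantifiers are needed.

\begin{thm}[First-order theory]\label{thm:fo}
For every algebraic $\alpha\in(0,\frac13]$, the first-order theory of unlabeled $\mathrm{BB}[\alpha]$ trees, with the two child relations and the ancestor relation, is undecidable.
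\end{thm}
\begin{proof}
The class is $\WB(\Delta,0)$ with $\Delta\geq2$. Let $G$ be a grammar in normal form with $n$ nonterminals. Choose $j$ with $2^{2^j}\geq n^2$. Take the perfect tree of height $j$, and replace each leaf by one of the two trees of weight three. This gives $2^{2^j}$ different trees of $\WB(2,0)$, all of weight $3\cdot2^j$. Assign distinct trees of this kind to the pairs of nonterminals, and call them \emph{blocks}.

Let $T$ be a tree whose nodes are labeled by nonterminals. Associate with each inner node the rightmost leaf of its left subtree. This map is injective. Replace each leaf by the block that records its own label and the label of its associated inner node. For the last leaf, the second entry is arbitrary. The weights at the old nodes are all multiplied by $3\cdot2^j$. So the new tree is in $\WB(\Delta,0)$ if and only if $T$ is.

A first-order formula can say that the subtree at a node is a given block. All blocks have the same weight, so the roots of blocks are pairwise incomparable. Consider any tree in which every leaf lies in a block. Its block roots and their ancestors form a tree $T$, and the blocks give a labeling of $T$. Both are first-order definable, since the ancestor relation lets us find the rightmost block of a left subtree.

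We can therefore write a sentence saying that every leaf lies in a block and that the decoded labeling is a derivation of $G$ from $S$. It has a model in $\WB(\Delta,0)$ if and only if $L(G)\cap\WB(\Delta,0)\neq\emptyset$. Corollary~\ref{cor:bb} concludes the proof.
\end{proof}

\section{Trees of Logarithmic Height}\label{sec:log}

The classes $\LH(\gamma,b)$ constrain only the tree as a whole. Their behavior depends on whether the weights generated by a grammar can grow at exactly the rate $\gamma$. We call $\gamma$ a \emph{Perron root} if $\gamma^p$ is a Perron number for some integer $p\geq1$. Such numbers are also known as weak Perron numbers.

\subsection{Decidability}

\begin{prop}\label{prop:logdec}
Let $\gamma>1$ be computable and not a Perron root. Let $\Cl$ be a class with decidable membership such that, for some integer $\kappa\geq1$,
\[
 \{T:\ w(T)\geq\kappa\gamma^{h(T)}\}\ \subseteq\ \Cl\ \subseteq\ \{T:\ w(T)\geq\gamma^{h(T)}/\kappa\}.
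\]
Then $\Sat(\Cl)$ is decidable.
\end{prop}
\begin{proof}
We may assume that $G$ is in normal form, that $L(G)\neq\emptyset$, and that every nonterminal occurs in some complete derivation from $S$. A \emph{policy} $\pi$ selects one rule for each nonterminal. Let $A_\pi(X,Y)$ be the number of occurrences of $Y$ on the right side of the rule selected for $X$. Let $\rho$ be the largest spectral radius of the finitely many matrices $A_\pi$.

We first check that $\rho\neq\gamma$. This is clear if $\rho\leq1$, so suppose that $A=A_\pi$ has spectral radius $\rho>1$. By the Perron--Frobenius theorem, $\rho$ is an eigenvalue of $A$, and every eigenvalue of modulus $\rho$ is $\rho$ times a root of unity. For a suitable $p$, all eigenvalues of $A^p$ other than $\rho^p$ therefore have smaller modulus. The conjugates of the algebraic integer $\rho^p$ are eigenvalues of $A^p$, so $\rho$ is a Perron root. Hence $\rho\neq\gamma$, and by approximating both numbers we can decide which is larger.

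\smallskip\noindent\emph{Case $\rho>\gamma$.}
Take $\pi$ such that $A_\pi$ has spectral radius $\rho$. For each $n$, some row $X$ of $A_\pi^n$ has sum at least $\rho^n$. Expand $X$ according to $\pi$ for $n$ rounds. Replace the remaining nonterminals by fixed trees that they derive, and put the result in a fixed context leading from $S$ to $X$. We obtain a tree of $L(G)$ with height at most $n+O(1)$ and weight at least $\rho^n$. For large $n$ it belongs to $\Cl$, so the answer is positive.

\smallskip\noindent\emph{Case $\rho<\gamma$.}
Compute a rational $\sigma$ with $\max(1,\rho)<\sigma<\gamma$. For each policy, the vector
\[
 v_\pi=(I-A_\pi/\sigma)^{-1}\one=\sum_{n\geq0}(A_\pi/\sigma)^n\one
\]
is rational, has entries at least $1$, and satisfies $v_\pi=\one+A_\pi v_\pi/\sigma$. Let $v=v_\pi$ be one with the largest sum of entries. We claim that
\begin{equation}\label{eq:potential}
 v_Y+v_Z\leq\sigma v_X\qquad\text{for every rule }X\to(Y,Z).
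\end{equation}
Otherwise, let $\pi'$ be the policy obtained by switching $\pi$ to the offending rule. The vector $u=\one+A_{\pi'}v/\sigma-v$ is then nonnegative and nonzero. Thus
\[
 v_{\pi'}-v=(I-A_{\pi'}/\sigma)^{-1}u\geq u,
\]
contrary to the choice of $v$.

By \eqref{eq:potential} and induction on $h$, every tree of height at most $h$ derived from $X$ has weight at most $v_X\sigma^h$. A tree of height $h$ in $L(G)\cap\Cl$ therefore satisfies $(\gamma/\sigma)^h\leq\kappa v_S$. This is a computable bound on $h$, and we test the finitely many trees within it.
\end{proof}

\subsection{Undecidability and classification}

\begin{prop}\label{prop:logund}
Let $\gamma\in(1,2)$ be a Perron root and let $b,C\in\NN$. Then $\Sat(\Cl)$ is undecidable for every class $\Cl$ with
\[
 \{T:\ w(T)\geq\gamma^{h(T)-b}+C\}\ \subseteq\ \Cl\ \subseteq\ \{T:\ w(T)\geq\gamma^{h(T)-b}-C\}.
\]
\end{prop}
\begin{proof}
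Let $\beta=\gamma^p$ be a Perron number. Apply Section~\ref{sec:weights} to the system of Lemma~\ref{lem:sign}, with this $p$, with $E=\{1\}$, and with $\varepsilon=\frac12$ and $m=1$. We omit the third component of the nonterminals. The start symbol is $(1,z)$.

Since $\beta<2^p$, by \eqref{eq:k} we can take $N$ so large that $k_c\leq2^{pN}$ for all $c\in F$. Put $\ell_c=pN-\log_2k_c$. On the right side of a step rule, all nonterminals then have depth exactly $pN$, and no leaf is deeper.

Take $n_0$ so large that
\begin{equation}\label{eq:signal}
 K^n>B\eta^{Nn}+C\qquad\text{for all }n\geq n_0,
\end{equation}
and that all base weights lie between $h_0+1$ and $2^{h_0}$, where $h_0=pNn_0+b$. The latter is possible because the base weights are within a constant factor of $\gamma^{pNn_0}$, and $1<\gamma<2$. Choose all base trees with height exactly $h_0$. Every derivation of level $n$, uniform or not, now produces a tree of height
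\[
 h=pNn+b,\qquad\text{so that}\qquad\gamma^{h-b}=\beta^{Nn}.
\]

Put $M_{c,x}(n)=\Tr(c\beta^{Nn})+x[n]$. By Lemma~\ref{lem:weights}, this is the largest weight of a uniform derivation of level $n$ from $(c,x)$. It lies between $\frac12c\beta^{Nn}$ and $\frac32c\beta^{Nn}$. As $\beta^N\geq3$, it is nondecreasing in $n$.

We claim that $M_{c,x}(n)$ bounds the weight of every derivation of level $n$ from $(c,x)$. This is clear for $n=n_0$. In a derivation of level $n+1$, replace each immediate subderivation by a heaviest uniform derivation of level $n$ from the same nonterminal. By induction and monotonicity, the weight does not decrease. The result is uniform of level $n+1$, which proves the claim.

So the largest weight at level $n$ from the start symbol is $M_{1,z}(n)$. By \eqref{eq:trace} and \eqref{eq:signal},
\[
 \big|M_{1,z}(n)-\beta^{Nn}-K^nz(n-n_0)\big|<K^n-C .
\]
If the machine halts, then $z(n-n_0)\geq1$ for some $n$, and some tree of $L(G)$ has $w>\gamma^{h-b}+C$. If it does not halt, then $z(n-n_0)\leq-1$ for all $n$, and every tree of $L(G)$ has $w<\gamma^{h-b}-C$.
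\end{proof}

\begin{thm}[Logarithmic height]\label{thm:log}
Let $\gamma\in(1,2)$ be real and let $b\in\NN$. Then $\Sat(\LH(\gamma,b))$ is decidable if and only if $\gamma$ is computable and is not a Perron root.
\end{thm}
\begin{proof}
Let $\gamma$ be computable and not a Perron root. No positive power of $\gamma$ is an integer, so the inequality $w\geq\gamma^{h-b}$ can be decided by approximation when $h>b$. It always holds when $h\leq b$. Proposition~\ref{prop:logdec} applies with any $\kappa\geq\gamma^b$.

If $\gamma$ is a Perron root, apply Proposition~\ref{prop:logund} with $C=0$.

It remains to show that decidability forces $\gamma$ to be computable. A single tree is generated by a grammar, so a decision procedure also decides membership in $\LH(\gamma,b)$. For all large $n$ we have $n+b+1<\gamma^n<2^{n+b}$. By testing trees of height $n+b$ and all possible weights, we find $u=\lceil\gamma^n\rceil$. This places $\gamma$ between $(u-1)^{1/n}$ and $u^{1/n}$, and the length of that interval tends to zero.
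\end{proof}

Two standard data structures fall on opposite sides of this boundary. General balanced trees \cite{And99} use the invariant $h\leq\lceil a\log_2w\rceil$, with a parameter $a>1$. Scapegoat trees \cite{GR93} have a parameter $\alpha\in(\frac12,1)$. They bound the depth of the deepest of their $n$ keys by $\lfloor\log_{1/\alpha}n\rfloor$ or, in the loose version, by this number plus one.

\begin{cor}
For every rational $a>1$, satisfiability is undecidable on the trees with $h\leq a\log_2w$, and on the trees with $h\leq\lceil a\log_2w\rceil$. For every rational $\alpha\in(\frac12,1)$, it is decidable on the trees that satisfy the scapegoat height invariant, in either version.
\end{cor}
\begin{proof}
The number $\gamma=2^{1/a}$ has a power that is an integer, so it is a Perron root. The first two conditions read $w\geq\gamma^h$ and $w>\gamma^{h-1}$. Proposition~\ref{prop:logund} applies to both.

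The number $\gamma=1/\alpha$ is rational and lies strictly between $1$ and $2$. It is not an algebraic integer, and hence not a Perron root. For trees with at least one key, the scapegoat invariant reads $w-1\geq\gamma^{h-1}$ or $w-1\geq\gamma^{h-2}$. Proposition~\ref{prop:logdec} applies with $\kappa=4$.
\end{proof}

In particular, the decidable bases and the undecidable algebraic bases are both dense in $(1,2)$.

\section{Conclusions}\label{sec:conclusions}

Balance invariants that serve the same algorithmic purpose have very different logical theories. Comparing branch lengths was known to preserve decidability. We have shown that bounding the ratio of sibling weights does not, for any algebraic ratio above $1$ that admits a tree that is not perfect. We have also shown that a logarithmic height bound with base between $1$ and $2$ preserves decidability exactly when the base is computable and is not a Perron root. For the program proposed in \cite{BL14}, this means that no decidable extension of $\mu$TLIN can express the classical weight-balance invariant. The height invariant of scapegoat trees with a rational parameter, on the other hand, can be imposed on the models.

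Three questions remain open. Theorem~\ref{thm:wb} does not cover transcendental ratios, and we do not know whether $\Sat(\WB(\Delta,0))$ is decidable for some computable transcendental $\Delta>2$. We also do not know whether one can approximate, from a grammar, the infimum of the ratios $\Delta$ for which it generates a tree of $\WB(\Delta,0)$. Our reduction does not exclude this, because it depends on the exact ratio at the root. Finally, we have not determined the complexity of the decidable cases.

\end{document}
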